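# A Short Proof of Linear Speedup for Stochastic Push-Pull on Static Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of linear speedup for stochastic Push-Pull with fixed primitive mixing matrices and a common starting point. The local objectives are $L$-smooth and their average is bounded below, with initial gap $\Delta$. The gradient noise is unbiased, has variance at most $\sigma^2$, and is independent across the $n$ nodes. For large $T$ and a suitable constant stepsize, the mean squared gradient is $O((L\Delta+\sigma^2)/\sqrt{nT})+O(T^{-3/4})$, and only the second term depends on the network. We use the noise-corrected iterate of Wang, He, Alghunaim and Yuan, bound every error through a single norm of the tracker, and solve one quadratic inequality. For $\sigma,\Delta>0$ the argument also gives the sharp leading term $\sigma\sqrt{2L\Delta/(nT)}$.

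## Introduction

Push-Pull [5, 6] mixes models with a row-stochastic matrix and tracks gradients with a column-stochastic one. Its weighted average iterate is driven by the averaged gradient plus a tracking error, and the noise in that error does not shrink with $n$. Theorem 4 of [1] states that linear speedup holds nevertheless. Its proof is a multi-step descent analysis with twenty lemmas, and the same approach is developed in [2]. You and Pu [3] also obtain linear-speedup results for this method.

The closest work is that of Wang, He, Alghunaim and Yuan [4] on periodic networks. They remove the tracking noise from the iterate before applying the descent inequality. On a static network their corrected iterate is the sequence $z$ used below, and credit for that idea belongs to them.

Our contribution is a shorter argument around this iterate. We measure whole trajectories in one norm and use the tracker itself, rather than its error, as the controlling quantity. The consensus error and the movement of the iterates are then immediately at most a constant times the stepsize times the tracker norm. No coupled system of error bounds has to be solved. Related ideas are the small-gain method [7] and perturbed-iterate analysis [8].

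Theorem 1 bounds the average over all iterations. Theorem 2 bounds the average over every $m$-th iteration, which is the criterion in [1]. Our statement includes an initialization term of order $1/T$ and a factor $L$ that [1] leaves out; Section 3.2 explains both.

## 1 Notations

Vectors in $\mathbb R^d$ are rows. A bold letter is an $n\times d$ matrix with one row per node, and a bar denotes the average of the rows. To minimize $f=\frac1n\sum_i f_i$, the method runs

$$
\mathbf x^{(t+1)}=A\mathbf x^{(t)}-\alpha\mathbf y^{(t)},\qquad
\mathbf y^{(t+1)}=B\mathbf y^{(t)}+\mathbf g^{(t+1)}-\mathbf g^{(t)},
$$

with $\alpha>0$, $\mathbf x^{(0)}=\mathbb 1_n x_0$ and $\mathbf y^{(0)}=\mathbf g^{(0)}$. Here $\mathbf g^{(t)}=\nabla\mathbf f^{(t)}+\mathbf e^{(t)}$, where $\nabla\mathbf f^{(t)}$ has rows $\nabla f_i(x_i^{(t)})$ and $\mathbf e^{(t)}$ is the noise. The following assumptions hold throughout.

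1. $A$ is row-stochastic, $B$ is column-stochastic, and both are primitive.
2. Each $f_i$ is $L$-smooth, and $\Delta:=f(x_0)-\inf f<\infty$.
3. Let $\mathcal F_t$ be the history before the samples of iteration $t$ are drawn. Then $\mathbb E[\mathbf e^{(t)}\mid\mathcal F_t]=0$, $\mathbb E\|e_i^{(t)}\|^2\le\sigma^2$ for every $i$, and $\mathbb E\|\bar e^{(t)}\|^2\le\sigma^2/n$. The last bound is automatic when the nodes sample independently.

**Network constants.** Let $\pi_A,\pi_B$ be the positive Perron vectors, each summing to one. Put

$$
A_\infty=\mathbb 1_n\pi_A^\top,\quad B_\infty=\pi_B\mathbb 1_n^\top,\quad
a=\sqrt n\|\pi_A\|,\quad b=\sqrt n\|\pi_B\|,\quad c=n\pi_A^\top\pi_B .
$$

By Perron–Frobenius, $\tilde A_j:=A^j-A_\infty$ and $\tilde B_j:=B^j-B_\infty$ decay geometrically. Fix any numbers

$$
s_A\ge\max\Big\{a,\sum_{j\ge0}\|\tilde A_j\|_2\Big\},\qquad
s_B\ge\max\Big\{b,\sum_{j\ge0}\|\tilde B_j\|_2\Big\}.
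$$

By Cauchy–Schwarz, $0<c\le ab$. Define

$$
\gamma=c\alpha,\qquad \rho=\frac{as_B}{c},\qquad \lambda=\alpha L\rho\, b s_A=\frac{ab\,s_As_B}{c}\,\alpha L .
$$

Since $c\le ab\le as_B$ and $ab\le s_As_B$, we have $\rho\ge1$ and $\gamma L\le\lambda$.

**Sequences.** All sequences vanish at negative times. Write $(\delta\phi)^{(t)}=\phi^{(t)}-\phi^{(t-1)}$ and $(M*\phi)^{(t)}=\sum_{j=0}^tM_j\phi^{(t-j)}$. For a horizon $T\ge1$ and a sequence of random $r\times d$ matrices, with $r=1$ or $r=n$, define the norm

$$
[\![\phi]\!]=\Big(\frac1{rT}\sum_{t=0}^{T-1}\mathbb E\|\phi^{(t)}\|_F^2\Big)^{1/2}.
$$

By induction, all iterates have finite second moments, so every norm and expectation below is finite. We have $[\![\mathbf e]\!]\le\sigma$, and $[\![\mathbb 1_n\phi]\!]=[\![\phi]\!]$ when $r=1$. When $r=n$,

$$
[\![\bar\phi]\!]\le[\![\phi]\!],\qquad
[\![\pi_A^\top\phi]\!]=[\![A_\infty\phi]\!]\le a[\![\phi]\!],\qquad
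[\![B_\infty\phi]\!]=b[\![\bar\phi]\!].
\tag{1}
$$

**Quantities in the bounds.** Let $w^{(t)}=\pi_A^\top\mathbf x^{(t)}$. The letter $h$ stands for any one of the three sequences

$$
\overline{\nabla f}^{(t)}=\frac1n\sum_i\nabla f_i(x_i^{(t)}),\qquad \nabla f(w^{(t)}),\qquad \nabla f(\bar x^{(t)}).
$$

With $\zeta^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2$, set

$$
S=\Big(\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{2n}\Big)^{1/2},\qquad
R=\rho\Big(13\alpha Ls_As_B\,\sigma+\frac{\zeta}{\sqrt T}\Big).
$$

Thus $S^2$ has the form of the bound for centralized minibatch SGD with stepsize $\gamma$. In asymptotic statements $T\to\infty$, with the network and $L,\sigma,\Delta,\zeta$ fixed.

## 2 Analysis: Basic

### 2.1 Rolling Sum Lemma

The first lemma is Young's convolution inequality. It also underlies Lemma 1 of [1].

**Lemma 1.** *For deterministic square matrices $M_j$, we have $[\![M*\phi]\!]\le\big(\sum_j\|M_j\|_2\big)[\![\phi]\!]$. In particular, $[\![\delta\phi]\!]\le2[\![\phi]\!]$.*

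*Proof.* Delaying a sequence does not increase its norm. Multiplying it by $M_j$ scales the norm by at most $\|M_j\|_2$. Apply the triangle inequality. ∎

### 2.2 Basic Transformation

Define

$$
\mathbf p=\tilde B*\delta\nabla\mathbf f,\qquad \mathbf v=\tilde B*\mathbf e,\qquad
z^{(t)}=w^{(t)}+\alpha\pi_A^\top\mathbf v^{(t-1)},\qquad
q=\overline{\nabla f}+c^{-1}\pi_A^\top\mathbf p .
$$

Both $z^{(t)}$ and $q^{(t)}$ are $\mathcal F_t$-measurable, and $z^{(0)}=x_0$.

**Lemma 2.** *For all $t\ge0$,*

$$
\mathbf y^{(t)}=B_\infty\mathbf g^{(t)}+\mathbf p^{(t)}+(\delta\mathbf v)^{(t)},
\tag{2}
$$

$$
z^{(t+1)}=z^{(t)}-\gamma\big(q^{(t)}+\bar e^{(t)}\big).
\tag{3}
$$

*Proof.* The tracker recursion gives $\mathbf y^{(t)}=\sum_{j=0}^tB^j(\delta\mathbf g)^{(t-j)}$. Write $B^j=B_\infty+\tilde B_j$. The $B_\infty$ part telescopes to $B_\infty\mathbf g^{(t)}$. The rest is $\mathbf p^{(t)}+(\delta\mathbf v)^{(t)}$, because $\delta$ commutes with convolution. This proves (2).

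Next, $w^{(t+1)}-w^{(t)}=-\alpha\pi_A^\top\mathbf y^{(t)}$, so $z^{(t+1)}-z^{(t)}=-\alpha\pi_A^\top(\mathbf y-\delta\mathbf v)^{(t)}$. Insert (2) and use $\pi_A^\top B_\infty\mathbf g=c\bar g$ to get (3). ∎

The noise in the tracking error is a time difference, so it does not accumulate. The only noise term left in (3) is $\bar e$, whose variance is at most $\sigma^2/n$.

### 2.3 Consensus and Tracking Lemma

Put

$$
Y=[\![\mathbf y]\!],\qquad G=[\![\nabla f(z)]\!],\qquad
\varepsilon=\alpha Ls_A(Y+s_B\sigma),\qquad
\beta=\varepsilon+\frac ac[\![\mathbf p]\!],\qquad N=G+\beta .
$$

**Lemma 3.** *For every stepsize,*

$$
[\![h-\nabla f(z)]\!]\le\varepsilon,\qquad [\![q-\nabla f(z)]\!]\le\beta,
\tag{4}
$$

$$
Y\le bN+3s_B\sigma,\qquad \beta\le4\lambda N+R .
\tag{5}
$$

*Proof.* Let $\mathbf u=\mathbf x-\mathbb 1_nw$. Multiplying $\mathbf x^{(t+1)}=\mathbf x^{(0)}-\alpha\sum_{j=0}^tA^j\mathbf y^{(t-j)}$ by $I-A_\infty$ gives $\mathbf u^{(t+1)}=-\alpha(\tilde A*\mathbf y)^{(t)}$. Also $\mathbf u^{(0)}=0$. Lemma 1 and (1) therefore give

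$$
[\![\mathbf u]\!]\le\alpha s_AY,\qquad [\![\mathbf v]\!]\le s_B\sigma,\qquad [\![w-z]\!]\le\alpha s_As_B\sigma .
$$

By smoothness, each choice of $h$ satisfies $[\![h-\nabla f(z)]\!]\le L\big([\![\mathbf u]\!]+[\![w-z]\!]\big)\le\varepsilon$. The bound for $q$ follows from its definition and (1). This proves (4).

Take norms in (2). Using (1), (4), $b\le s_B$ and $1\le ab/c$,

$$
Y\le b(G+\varepsilon+\sigma)+[\![\mathbf p]\!]+2s_B\sigma\le bN+3s_B\sigma .
$$

It remains to bound $\mathbf p$. For $t\ge1$ we have $(\delta\mathbf x)^{(t)}=(\delta\mathbf u)^{(t)}-\alpha A_\infty\mathbf y^{(t-1)}$, and the sequence on the right has norm at most $3\alpha s_AY$. The term $t=0$ of $\delta\nabla\mathbf f$ contributes $\zeta/\sqrt T$. Smoothness and Lemma 1 yield

$$
[\![\mathbf p]\!]\le s_B\big(3\alpha Ls_AY+\zeta/\sqrt T\big).
$$

Since $\rho\ge1$, this and the bound on $Y$ give

$$
\beta\le\rho\Big(\alpha Ls_A(4Y+s_B\sigma)+\frac\zeta{\sqrt T}\Big)\le4\lambda N+R. \qquad ∎
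$$

### 2.4 Descent Lemma

**Lemma 4.** *For every stepsize, $N^2\le S^2+3N\beta+\frac{\gamma L}2N^2$.*

*Proof.* By (3), smoothness and Assumption 3,

$$
\mathbb Ef(z^{(t+1)})\le\mathbb Ef(z^{(t)})-\gamma\,\mathbb E\langle\nabla f(z^{(t)}),q^{(t)}\rangle
+\frac{\gamma^2L}2\Big(\mathbb E\|q^{(t)}\|^2+\frac{\sigma^2}n\Big).
$$

Sum over $t<T$ and divide by $\gamma T$:

$$
\frac1T\sum_{t<T}\mathbb E\langle\nabla f(z^{(t)}),q^{(t)}\rangle\le S^2+\frac{\gamma L}2[\![q]\!]^2 .
$$

By (4), $[\![q]\!]\le N$. By (4) and Cauchy–Schwarz, the left side is at least $G^2-G\beta=(N-\beta)(N-2\beta)\ge N^2-3N\beta$. ∎

### 2.5 Main Theorem: Basic

**Theorem 1.** *Under Assumptions 1–3, if $\lambda\le1/50$, then for every $T\ge1$,*

$$
\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|h^{(t)}\|^2\Big)^{1/2}\le N\le(1+8\lambda)S+4R .
$$

*Proof.* The first inequality follows from (4). Inserting (5) and $\gamma L\le\lambda$ into Lemma 4 gives

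$$
\mu N^2\le S^2+3RN,\qquad \mu:=1-\tfrac{25}2\lambda\ge\tfrac34 .
$$

Hence $N\le S/\sqrt\mu+3R/\mu$. Finally, $\mu^{-1/2}\le1+8\lambda$ on $[0,1/50]$, because the left side is convex in $\lambda$ and the inequality holds at both endpoints. ∎

**Corollary 1.** *Let $\sigma,\Delta>0$ and $c\alpha=\sqrt{2n\Delta/(L\sigma^2T)}$. For all sufficiently large $T$, the average $\frac1T\sum_{t<T}\mathbb E\|h^{(t)}\|^2$ is at most each of*

$$
\sigma\sqrt{\frac{2L\Delta}{nT}}+O(T^{-3/4})\qquad\text{and}\qquad 2\sigma\sqrt{\frac{2L\Delta}{nT}}+O(T^{-1}).
$$

*Proof.* Here $S^2=\sigma\sqrt{2L\Delta/(nT)}$, while $\lambda$ and $R$ are $O(T^{-1/2})$. Square Theorem 1. Expanding the square gives the first bound, and $(x+y)^2\le2x^2+2y^2$ gives the second. ∎

## 3 Convergence Analysis and Linear Speedup

### 3.1 Main Theorem

Theorem 1 already gives linear speedup. We now transfer it to the sampled average used in [1].

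**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $T=m(K+1)$ with integers $m\ge1$ and $K\ge0$, and let*

$$
\alpha\le\min\Big\{\frac{c}{50\,ab\,s_As_BL},\ \frac1{100\,cmL}\Big\}.
\tag{6}
$$

*Then, with $U=5R+4\sqrt m\,\alpha Ls_As_B(S+R+\sigma)$,*

$$
\frac1{K+1}\sum_{k=0,m,\dots,mK}\mathbb E\|h^{(k)}\|^2\le\frac{2\Delta}{c\alpha T}+\frac{c\alpha L\sigma^2}n+9U^2 .
\tag{7}
$$

*In particular, take $m=O(T^{1/4})$ and $\alpha=\theta\sqrt n/(8cL\sqrt T)$ with $\theta\in[\frac12,1]$. For all sufficiently large $T$, condition (6) holds and*

$$
\frac1{K+1}\sum_{k=0,m,\dots,mK}\mathbb E\|h^{(k)}\|^2\le\frac{16L\Delta}{\theta\sqrt{nT}}+\frac{\theta\sigma^2}{8\sqrt{nT}}+O(T^{-3/4}).
\tag{8}
$$

*Proof.* For a sequence $\phi$, let $\phi_\flat^{(t)}=\phi^{(k)}$ with $k=m\lfloor t/m\rfloor$. The left side of (7) equals $[\![h_\flat]\!]^2$, and $[\![\phi_\flat]\!]\le\sqrt m[\![\phi]\!]$ for every $\phi$.

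By (3), $z^{(t)}-z^{(k)}=-\gamma\sum_{s=k}^{t-1}(q^{(s)}+\bar e^{(s)})$. The sum of the $q^{(s)}$ has length at most $\sum_{j=1}^{m-1}\|q^{(t-j)}\|$, and the $\bar e^{(s)}$ are orthogonal in mean square. Using Lemma 1, $\gamma Lm\le1/100$ and $\gamma L\sigma^2/n\le2S^2$, we obtain

$$
L[\![z-z_\flat]\!]\le\gamma LmN+\gamma L\sigma\sqrt{m/n}\le\frac N{100}+\frac S7 .
$$

Theorem 1 gives $N\le1.16\,S+4R$, and (5) gives $\varepsilon\le\alpha Ls_As_B(N+4\sigma)$. Together with (4), these imply

$$
[\![h_\flat]\!]\le G+L[\![z-z_\flat]\!]+\sqrt m\,\varepsilon
\le1.01N+\frac S7+\sqrt m\,\varepsilon\le\frac43S+U .
$$

By Cauchy–Schwarz, $(\frac43S+U)^2\le2S^2+9U^2$. This is (7).

For the stated parameters, $\alpha\to0$ and $m\alpha\to0$, so (6) eventually holds. Moreover $S=O(T^{-1/4})$ and $R=O(T^{-1/2})$. Hence $U^2=O(m/T)=O(T^{-3/4})$, and (8) follows. ∎

### 3.2 Comparison with Existing Analyses

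**The statement in [1].** Taking $h=\overline{\nabla f}$ in Theorem 2 gives the criterion of [1, Theorem 4], with the same choices of $\alpha$ and $m$ and the same rate. The leading terms there are $2\Delta/(c\alpha T)+4c\alpha L\sigma^2/n$, which are no smaller than ours.

Our lower-order constants differ from those of [1]. Up to factors depending on the network and $L$, the remainder in (7) is

$$
m\alpha^2\sigma^2+m\alpha\Delta/T+\zeta^2/T .
$$

The first two terms also occur in [1]. Its term of order $\sigma^2/m^2$ is absent here, so we need no lower bound on $m$.

The stepsize restrictions of [1] imply (6). For $n\ge2$, the projection identity $\|I-P\|_2=\|P\|_2$, valid when $P^2=P$ and $P\ne0,I$ [9], gives $\|\tilde A_0\|_2=a$ and $\|\tilde B_0\|_2=b$. The constants $s_A,s_B$ of [1] are therefore admissible here, and $M_B:=\max_j\|\tilde B_j\|_2\ge b\ge1$. That paper requires $c\alpha mL\le1/128$. The condition $\alpha L\le1/(4\sqrt{\tilde D_2})$ of its Theorem 1, on which its Theorem 4 relies, forces $\alpha L\le c/(50\,as_As_B^2M_B^2)$.

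Two points in the statement of [1] need adjustment.

- Its final line abbreviates the term $3\Delta/(c\alpha T)$ to $3\Delta/\sqrt{nT}$, suppressing the factor $8L/\theta$. We keep this factor in (8).
- Its explicit bound omits the initial tracking error and so vanishes when $\sigma=\Delta=0$. Some initialization term is necessary. Take $n=2$, $A=B=\frac12\mathbb 1_2\mathbb 1_2^\top$, $f_1(x)=x^2+x$, $f_2(x)=x^2/2-x$, $x_0=0$ and no noise. Then $\Delta=0$ but $\overline{\nabla f}^{(1)}=-\alpha/2$, so that bound fails for $m=K=1$. Our term $\zeta^2/T$ repairs this without changing the rate. Under the assumption $f_i(x_0)-\inf f_i\le\Delta$ made in [2], one has $\zeta^2\le2L\Delta$.

**The proofs.** In [1, 2], the descent inequality is applied over windows whose length must be balanced against the stepsize. Here windows play no part in the descent argument. They enter only when the result is restated for sampled times.

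The analysis in [4] covers periodic networks, which we do not treat, and already obtains an $O(1/T)$ remainder. It constructs the corrected iterate from a Poisson equation for the tracker residual. Its descent lemma leaves four error sequences, even for period one. These are reduced to cumulative consensus and movement errors, which need estimates of their own. Here the corrected iterate is read off from (2), and Lemma 3 replaces all of those estimates. A term is absorbed into the left side only once, in the proof of Theorem 1.

The shorter route also preserves the leading constant. The upper bound in [4, Theorem 5.1] is stated up to a constant factor. For a static network with positive diagonals, $f_i(x)=Lx^2/2$, $x_0\ne0$ and independent noise of variance $\sigma^2>0$, [4, Theorem 5.2] shows that

$$
\inf_{\alpha\ge0}\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2=\sigma\sqrt{\frac{2L\Delta}{nT}}+o(T^{-1/2}).
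$$

The leading term in the first bound of Corollary 1 therefore cannot be improved for Push-Pull with a constant stepsize.
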